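# Minimax Rates for Sparse and Low-Rank Covariance Matrix Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of a $p\times p$ covariance matrix with $s$ nonzero entries, rank $r$ and bounded spectrum from $n$ observations with sub-Gaussian coordinates. Zhou, Xiu, Luo and Kong proposed an $\ell_1$ and nuclear norm penalized estimator, and bounded its squared Frobenius error by $s\log r/n$ when $\log p\asymp\log r$. We prove that, under their assumptions and for every $p$, the minimax squared error is of order
$$\min\Big\{r,\ \frac{\min\{s,\,r\sqrt s\}\,\big(1+|\log(s/r^2)|\big)}{n}\Big\},$$
and that their estimator attains it after retuning. This follows from a general formula for the minimax error under any convex coordinatewise moment condition, at every confidence level. The formula shows that $s\log r/n$ is the exact rate when only four moments are assumed. Finally, we give a tuning rule that does not require $s$.

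## 1 Introduction

Most methods of multivariate analysis start from a covariance matrix, and in genomics, imaging and climate research it often has to be estimated from fewer observations than variables. The sample covariance $\Sigma_n$ is then unreliable. Thresholding [2] is a standard remedy when the population matrix $\Sigma_0$ is sparse, and Rothman [3] and Xue, Ma and Zou [4] gave positive definite versions of it. With $s$ nonzero entries, these methods have squared Frobenius error of order $s\log p/n$. Lower bounds for sparse classes are due to Cai and Zhou [5] and Rigollet and Tsybakov [6]. The latter obtain $s\log(1+cp^2/s)/n$ for Gaussian data with unit variances.

When variables form strongly correlated groups, $\Sigma_0$ also has low rank. Building on Richard, Savalle and Vayatis [7], Zhou, Xiu, Luo and Kong [1] studied the model
$$\hat\Sigma=\underset{\Sigma\succeq0}{\operatorname{argmin}}\ \tfrac12\|\Sigma-Q\|_F^2+\lambda\|\Sigma\|_1+\tau\|\Sigma\|_*\tag{1}$$
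with $Q=\Sigma_n$. For sub-Gaussian coordinates, their main result (Theorem 2.6) bounds the squared error by $(s\log r+c\,s\log p)/n$, where $c$ is a small constant. This has order $s\log r/n$ only if $\log p\asymp\log r$. For coordinates with $2\alpha\ge4$ moments they obtain $sp^{4/\alpha}/n$.

Later work has treated the two structures mostly apart. Robust choices of $Q$ give $s\log p/n$ under four moments [8, 9], and a robust nuclear norm estimator exploits the rank alone [10]. Sharp dimension-free bounds in terms of the effective rank [11, 12, 13] assume moment equivalence in every direction, which coordinatewise conditions do not imply, and they do not use sparsity. The minimax results of [14, 15] concern low-rank signals with few nonzero *rows*. For entrywise sparsity together with low rank, the closest results that we know are [1] and the oracle inequality of [7]. Neither comes with a lower bound.

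This paper makes two contributions. The first is the minimax rate of the problem. For bounded spectrum and fixed confidence level, the minimax squared error has the order of the smaller of $r$ and the following quantity.

| Coordinates | Bound in [1] | Minimax rate, $s\le r^2$ | Minimax rate, $s\ge r^2$ |
|---|---|---|---|
| sub-Gaussian | $s\log p/n$ | $s\log(er^2/s)/n$ | $r\sqrt s\,\log(es/r^2)/n$ |
| $2\alpha>4$ moments | $sp^{4/\alpha}/n$ | $s\log(er^2/s)/n$ | $s\,(r/\sqrt s)^{\frac{\alpha-2}{\alpha-1}}/n$ |
| four moments | $sp^2/n$ | $s\log(er)/n$ | $s\log(er)/n$ |
| $2<2\alpha<4$ moments | none | $s(\log(er)/n)^{2-2/\alpha}$ | $s(\log(er)/n)^{2-2/\alpha}$ |

The upper bounds hold for all $p$. The lower bounds hold for all admissible $p$ in the first two rows, and for $p\ge\sqrt{sr}$ in the last two. With more than four moments and $s\gg r^2$, low rank improves the rate by a power of $s/r^2$, beyond any logarithm. The second contribution is to show that model (1) attains all these rates, even when $s$ is unknown. In the first row $Q=\Sigma_n$; in the others $Q$ is a clipped version of $\Sigma_n$.

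Several tools are borrowed. Truncation applied to pairwise differences follows [9]. Setting the penalty below the maximum norm of the noise is an idea from sparse regression [16]. Measuring error by minimax quantiles follows [17], and Fano's method over sparse perturbations of the identity is used in [6].

Section 2 contains the statistical theory. Section 3 selects the tuning parameter, Section 4 works through two examples, and Section 5 concludes. Deferred proofs are in the Appendix.

## 2 A Minimax Sparse and Low-Rank Covariance Estimator

We begin with notation. The norm $\|A\|_1$ is the entrywise $\ell_1$ norm, and $\|A\|_{(s)}$ is the Euclidean norm of the $s$ entries of $A$ that are largest in modulus. For a random variable, $[V]_\ell=(\mathbb E|V|^\ell)^{1/\ell}$. The positive constants $c,C$ are absolute unless stated otherwise.

We observe $n\ge2$ independent copies $X_1,\dots,X_n$ of $X\in\mathbb R^p$, with unknown mean and covariance $\Sigma_0=(\sigma_{ij})$. Fix integers $1\le r\le s$ and a number $\bar\lambda>0$.

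**Assumption 2.1.** $\Sigma_0$ has at most $s$ nonzero entries, rank at most $r$, and $\lambda_{\max}(\Sigma_0)\le\bar\lambda$.

**Assumption 2.2.** Every coordinate $\xi$ of $X-\mathbb EX$ satisfies $\mathbb E\Phi(\xi^2)\le1$. Here $\Phi:[0,\infty)\to[0,\infty)$ is convex and strictly increasing, with $\Phi(0)=0$ and $\Phi(1)=1$.

Up to rescaling $X$ by a constant, the two tail conditions of [1] are the cases
$$\Phi_{\exp}(x)=\frac{e^x-1}{e-1}\qquad\text{and}\qquad\Phi_\alpha(x)=x^\alpha .$$

For $0<\delta\le1/8$, let $\mathcal R_\delta$ be the infimum of those $t$ for which some estimator $\check\Sigma$ satisfies $\mathbb P(\|\check\Sigma-\Sigma_0\|_F^2>t)<\delta$ under every law obeying both assumptions. To describe it, put
$$\ell=\log\frac{1+r}{\delta}>2,\qquad T=\Phi^{-1}\big(\max\{1,n/\ell\}\big),\qquad h=\frac T{\Phi(T)},\qquad v_*=\bar\lambda\sqrt{r/s},$$
$$\omega(v)=\max_{1\le x\le T}\min\Big\{vx,\frac{x^2}{\Phi(x)}\Big\},\qquad L_s(m)=\log\Big(1+\frac{m^2}s\Big)+\frac{m^2}{sr}\log\frac1\delta .$$
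The rate will be $\rho_s$, defined by
$$\Lambda_s^2=\frac1n\max_{r\le m\le\sqrt{sr}}\omega\Big(\frac{\bar\lambda r}m\Big)L_s(m),\qquad \rho_s=\min\{s\Lambda_s^2,\ s,\ r\bar\lambda^2\}.\tag{2}$$
The real variable $m$ plays the role of the number of active coordinates, and $\omega(v)$ is essentially the largest clipped fourth moment compatible with variance $v$.

We call $s$ *informative* if $\Lambda_s<\min\{1,v_*\}$, that is, if the first term in $\rho_s$ is strictly the smallest.

The function $\omega$ is nondecreasing, and $\omega(av)\le a\,\omega(v)$ for $a\ge1$. Taking $x=1$ and $x=T$ gives $\omega(v)\ge\min\{v,1\}$ and $\omega(v)\ge T\min\{v,h\}$. Since $L_s(\sqrt{sr})=\ell$, we get
$$\Lambda_s^2\ge\omega(v_*)\ell/n,\qquad\text{and}\qquad \Lambda_s^2\ge h\min\{v_*,h\}\ \text{ if }n>\ell.\tag{3}$$
The first inequality rules out an informative $s$ when $n\le\ell$. The second then shows that
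$$s\text{ informative}\quad\Longrightarrow\quad n>\ell\ \text{ and }\ h=T\ell/n\le\Lambda_s<v_*.\tag{4}$$

For a vector $y$, let $\tilde y$ be obtained by clipping each coordinate to $[-\sqrt T,\sqrt T]$. With $Y_{ll'}=(X_l-X_{l'})/2$, define
$$\tilde\Sigma_n=\frac4{n(n-1)}\sum_{l<l'}\tilde Y_{ll'}\tilde Y_{ll'}^\top .$$
Without clipping, this matrix is exactly $\Sigma_n$.

**Lemma 2.3.** *Under Assumptions 2.1 and 2.2, $\|\Sigma_0\|_F^2\le\min\{s,r\bar\lambda^2\}$. If the coordinates are ordered by decreasing variance, then $\sigma_{kk}\le\bar\lambda r/\max\{k,r\}$, and $\sigma_{kk}=0$ for $k>\sqrt{sr}$.*

**Proof.** Jensen's inequality gives $\sigma_{jj}\le1$, so $\|\Sigma_0\|_F^2\le s$. Also $\operatorname{tr}\Sigma_0\le\bar\lambda r$, which bounds both $\|\Sigma_0\|_F^2$ and $\sigma_{kk}$ as stated. Let $\Gamma$ be the correlation matrix of the $m$ nonconstant coordinates. The classical trace–rank inequality (see, e.g., [18]) gives $m^2=(\operatorname{tr}\Gamma)^2\le r\|\Gamma\|_F^2\le rs$. ∎

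In particular, $\Sigma_n-\Sigma_0$ and $\tilde\Sigma_n-\Sigma_0$ vanish almost surely outside a fixed set of at most $sr$ entries.

The next lemma replaces [1, Lemma 2.3]. It needs no bound on the maximum norm of the noise.

**Lemma 2.4.** *Suppose Assumption 2.1 holds. Let $Q$ be symmetric, $W=Q-\Sigma_0$, $\lambda>0$ and $0\le\tau\le\lambda\sqrt{s/r}$. Then $\|\hat\Sigma-\Sigma_0\|_F\le3\lambda\sqrt s+\|W\|_F$, and*
$$\|W\|_{(s)}\le\lambda\sqrt s\quad\text{implies}\quad\|\hat\Sigma-\Sigma_0\|_F\le4\lambda\sqrt s .$$
*If $\tau=0$, the rank condition is not needed.*

**Proof.** Put $\Delta=\hat\Sigma-\Sigma_0$. The optimality condition for (1), tested at $\Sigma_0$, is
$$\|\Delta\|_F^2\le\langle W,\Delta\rangle+\lambda(\|\Sigma_0\|_1-\|\hat\Sigma\|_1)-\tau\operatorname{tr}\Delta .$$
Let $\Pi$ be the projector onto the range of $\Sigma_0$. Then
$$\operatorname{tr}\Delta=\langle\Pi,\Delta\rangle+\langle I-\Pi,\hat\Sigma\rangle\ge-\sqrt r\,\|\Delta\|_F .$$
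Let $W^\lambda$ have entries $(|W_{ij}|-\lambda)_+$, and let $S$ be the support of $\Sigma_0$. Then
$$\langle W,\Delta\rangle\le\lambda\|\Delta\|_1+\|W^\lambda\|_F\|\Delta\|_F,\qquad \|\Delta\|_1+\|\Sigma_0\|_1-\|\hat\Sigma\|_1\le2\|\Delta_S\|_1\le2\sqrt s\,\|\Delta\|_F .$$
Hence $\|\Delta\|_F\le3\lambda\sqrt s+\|W^\lambda\|_F$, and $\|W^\lambda\|_F\le\|W\|_F$. If $\|W\|_{(s)}\le\lambda\sqrt s$, then fewer than $s$ entries of $W$ exceed $\lambda$ in modulus, so $\|W^\lambda\|_F\le\|W\|_{(s)}$. ∎

**Lemma 2.5.** *If $0\le\xi\le U\le T$, $\mathbb E\xi\le v$ and $\mathbb E\Phi(U)\le2$, then $\mathbb E\,\xi U\le4\omega(v)$.*

**Proof.** The event $\{U\le1\}$ contributes at most $\min\{v,1\}\le\omega(v)$. On $\{U>1\}$, the definition of $\omega$ with $x=U$ shows that $vU\le\omega(v)$ or $U^2\le\omega(v)\Phi(U)$. In either case $\xi U\le\omega(v)\{\xi/v+\Phi(U)\}$. Now take expectations. ∎

We recall two concentration inequalities; see [19]. Let $Y_1,\dots,Y_N$ be i.i.d., and consider functions $f$ with $\mathbb Ef(Y_1)=0$, $|f|\le B$ and $\mathbb Ef(Y_1)^2\le\sigma^2$. Write $\bar f=N^{-1}\sum_lf(Y_l)$. Bennett's inequality gives
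$$\mathbb P(|\bar f|>t)\le2\exp\Big\{-\frac{Nt}{2B}\log\Big(1+\frac{Bt}{\sigma^2}\Big)\Big\}.\tag{5}$$
For $V=\sup_f\bar f\ge0$ over a separable class, Bousquet's form of Talagrand's inequality gives
$$\mathbb P\big(V>2\mathbb EV+\sigma\sqrt{2t/N}+2Bt/N\big)\le e^{-t}.$$
A standard exponential variable $E$ has $[E]_\ell\le\ell$. By stochastic domination, therefore,
$$[V]_\ell\le2\mathbb EV+\sigma\sqrt{2\ell/N}+2B\ell/N.\tag{6}$$

The following lemma is the main step of the upper bound.

**Lemma 2.6.** *Suppose Assumptions 2.1 and 2.2 hold and $s$ is informative. Then*
$$\big[\|\tilde\Sigma_n-\Sigma_0\|_{(s)}\big]_\ell\le C\sqrt s\,\Lambda_s.$$
*If $\Phi=\Phi_{\exp}$, the same holds for $\Sigma_n$.*

**Proof.** Fix any $\Lambda\ge\Lambda_s$; we prove the bound with $\Lambda$. By (4), $h\le\Lambda$ and $h\le v_*$.

Let $Y$ be distributed as $(X_1-X_2)/2$. Then $\mathbb EYY^\top=\Sigma_0/2$, and convexity gives $\mathbb E\Phi(Y_j^2)\le1$ for each coordinate $Y_j$. Put $N=\lfloor n/2\rfloor\ge n/3$, and let $\mathbb E_N$ denote the average over $N$ independent copies of $Y$.

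We use Hoeffding's representation of a U-statistic: averaging over all permutations of the sample writes $\tilde\Sigma_n$ as an average of matrices, each distributed as $2\,\mathbb E_N\tilde Y\tilde Y^\top$. The same holds without clipping. By the triangle inequality, it suffices to bound $\mathbb E_N\tilde Y\tilde Y^\top-\mathbb EYY^\top$. Put
$$D=\mathbb E_N\tilde Y\tilde Y^\top-\mathbb E\tilde Y\tilde Y^\top .$$

*Step 1: the bias.* Let $e_j=Y_j^2\mathbf 1\{Y_j^2>T\}$. Since $x/\Phi(x)$ is nonincreasing,
$$|Y_iY_j-\tilde Y_i\tilde Y_j|\le e_i+e_j,\qquad\mathbb Ee_j\le h.\tag{7}$$
Thus $\|\mathbb E\tilde Y\tilde Y^\top-\mathbb EYY^\top\|_{(s)}\le2\sqrt s\,\Lambda$.

*Step 2: the mean of $\|D\|_{(s)}$.* Order the coordinates as in Lemma 2.3, and put $\omega_k=\omega(\bar\lambda r/\max\{k,r\})$. There are at most $2k$ pairs $(i,j)$ with $\max\{i,j\}=k$. For such a pair, Lemma 2.5 with $\xi=\tilde Y_k^2$ and $U=\max\{\tilde Y_i^2,\tilde Y_j^2\}$ gives
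$$\mathbb E\tilde Y_i^2\tilde Y_j^2\le4\omega_k .$$

Let $m_0=\max\{r,\sqrt s\}$. For $k\le\sqrt s$ we have $m_0/\max\{k,r\}\le\sqrt s/k$, so
$$\omega_k\le\frac{\sqrt s}k\,\omega\Big(\frac{\bar\lambda r}{m_0}\Big)\le\frac{\sqrt s}k\,\frac{n\Lambda^2}{\log2}.$$
Consequently,
$$\sum_{i,j\le\sqrt s}\mathbb ED_{ij}^2\le\sum_{k\le\sqrt s}\frac{8k\omega_k}N\le35\,s\Lambda^2.\tag{8}$$

For $k>\sqrt s$, apply (5) with $B=2T$, $\sigma^2=4\omega_k$ and $t=2u\Lambda$, where $u\ge1$. Writing $\theta=h/\Lambda\le1$, we have
$$\frac{Nt}{2B}\ge\frac{u\ell}{6\theta},\qquad \frac{Bt}{\sigma^2}\ge\theta\,\frac{n\Lambda^2}{\ell\omega_k}.$$
By concavity, $\theta^{-1}\log(1+\theta y)\ge\log(1+y)$. Hence
$$\mathbb P(|D_{ij}|>2u\Lambda)\le2\exp\Big\{-\frac{u\ell}6\log\Big(1+\frac{n\Lambda^2}{\ell\omega_k}\Big)\Big\}.\tag{9}$$

Put $a_k=\log(1+k^2/s)\ge\log2$. If $k\le\sqrt{sr}$, then $a_k\le\ell$, and $a_k\le n\Lambda^2/\omega_k$ by (2). Since $\log(1+y)\ge y\log2$ on $[0,1]$, (9) yields
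$$\mathbb P(|D_{ij}|>C_0u\Lambda)\le2e^{-ua_k}\qquad(u\ge1)\tag{10}$$
with $C_0=18$. If $k>\sqrt{sr}$, then $D_{ij}=0$ and (10) is trivial. Integrating (10) gives
$$\mathbb E(|D_{ij}|-2C_0\Lambda)_+^2\le4C_0^2\Lambda^2e^{-2a_k}/a_k^2\le C\Lambda^2s^2/k^4.$$
The sum of these terms over $\max\{i,j\}>\sqrt s$ is at most $Cs\Lambda^2$. Moreover,
$$\|D\|_{(s)}^2\le\sum_{i,j\le\sqrt s}D_{ij}^2+2s(2C_0\Lambda)^2+2\sum_{\max\{i,j\}>\sqrt s}(|D_{ij}|-2C_0\Lambda)_+^2 .$$
Together with (8), this gives $\mathbb E\|D\|_{(s)}\le C\sqrt s\,\Lambda$.

*Step 3: concentration.* We have $\|D\|_{(s)}=\sup_A\langle A,D\rangle$, where $A$ has at most $s$ nonzero entries and $\|A\|_F\le1$. For such an $A$ we have $\|A\|_1\le\sqrt s$. Put
$$\xi=\frac{|\tilde Y^\top A\tilde Y|}{\sqrt s},\qquad U=\sum_{i,j}\frac{|A_{ij}|}{\sqrt s}\cdot\frac{\tilde Y_i^2+\tilde Y_j^2}2 .$$
Then $\xi\le U\le T$, and $\mathbb E\Phi(U)\le1$ by convexity.

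Let $A_+$ be the matrix absolute value of $(A+A^\top)/2$. Then
$$\mathbb E|Y^\top AY|\le\tfrac12\langle A_+,\Sigma_0\rangle\le\|\Sigma_0\|_F\le\bar\lambda\sqrt r .$$
By (7), it follows that $\mathbb E\xi\le v_*+2h\le3v_*$. Lemma 2.5 and (3) now give
$$\mathbb E(\tilde Y^\top A\tilde Y)^2\le12s\,\omega(v_*)\le12\,ns\Lambda^2/\ell .$$
Apply (6) with this variance and $B=2\sqrt s\,T$. Since $T\ell/n=h\le\Lambda$, we get $[\|D\|_{(s)}]_\ell\le C\sqrt s\,\Lambda$. This proves the first claim.

*Step 4: removing the clipping.* Let $\Phi=\Phi_{\exp}$. Then $\mathbb Ee^{Y_j^2}\le e$ and $e^{-T}\le\ell/n$. For $y>T\ge1$ we have $y/T\le y-T+1$. Therefore
$$\mathbb Ee^{e_j/T}\le1+e^{2-T}\le1+e^2\ell/n .$$
So $R_j=\mathbb E_Ne_j$ satisfies $\mathbb Ee^{NR_j/T}\le e^{4\ell}$. Hence $\mathbb P(NR_j/T>4\ell+t)\le e^{-t}$, and $[R_j]_\ell\le5\ell T/N\le15h$.

The matrix $R=\mathbb E_N(YY^\top-\tilde Y\tilde Y^\top)$ is supported on a fixed set of at most $sr$ entries, and $|R_{ij}|\le R_i+R_j$ by (7). Hölder's inequality gives $\|R\|_{(s)}\le s^{1/2-1/\ell}(\sum_{i,j}|R_{ij}|^\ell)^{1/\ell}$. Thus
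$$[\|R\|_{(s)}]_\ell\le30\,r^{1/\ell}\sqrt s\,h\le30e\sqrt s\,\Lambda ,$$
which proves the second claim. ∎

The lower bound rests on the next lemma, which is proved in the Appendix.

**Lemma 2.7.** *Let $r\le m\le\min\{p,\sqrt{sr}\}$, $x\ge1$, $0<q\le1/\Phi(x)$ and $xq\le\bar\lambda r/m$. Then*
$$\mathcal R_\delta\ge c\min\Big\{\frac{x^2q^2m^2}r,\ \frac{x^2q\,sL_s(m)}n\Big\}.$$

We can now state the main result.

**Theorem 2.8.** *There are absolute constants $K\ge1$ and $c>0$ such that the following hold for all $n,p,s,r,\bar\lambda,\Phi$ and $\delta$, under Assumptions 2.1 and 2.2.*

*(i) Suppose $s$ is informative. Take $Q=\tilde\Sigma_n$, $\lambda\ge K\Lambda_s$ and $0\le\tau\le\lambda\sqrt{s/r}$. Then*
$$\mathbb P\big(\|\hat\Sigma-\Sigma_0\|_F>4\lambda\sqrt s\big)\le\frac\delta{1+r},\qquad \mathbb E\|\hat\Sigma-\Sigma_0\|_F^2\le18s\lambda^2 .$$
*If $\Phi=\Phi_{\exp}$, one may take $Q=\Sigma_n$ instead. If $s$ is not informative, the zero matrix (the solution of (1) for large $\lambda$) has squared error at most $\rho_s$.*

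*(ii) If $p\ge\sqrt{sr}$, then $c\rho_s\le\mathcal R_\delta\le16K^2\rho_s$.*

**Proof.** (i) Let $W=Q-\Sigma_0$, $V=\|W\|_{(s)}$ and $t=\lambda\sqrt s$. By Lemma 2.6, we can fix $K$ so that $t\ge e[V]_\ell$. Markov's inequality then gives
$$\mathbb P(V>t)\le e^{-\ell}=\frac\delta{1+r},\qquad\mathbb EV^2\mathbf 1\{V>t\}\le t^2e^{-\ell}.\tag{11}$$
On $\{V\le t\}$, the error is at most $4t$ by Lemma 2.4. Since $W$ has at most $sr$ nonzero entries, $\|W\|_F\le\sqrt r\,V$. So on $\{V>t\}$ the error is at most $3t+\sqrt r\,V\le4\sqrt r\,V$. The mean squared error is therefore at most $16t^2(1+re^{-\ell})\le18t^2$. The last assertion follows from Lemma 2.3.

(ii) The upper bound follows from (i). For the lower bound, choose $(m,x)$ attaining the double maximum that defines $\Lambda_s$. Put $v=\bar\lambda r/m$ and $q=\min\{v/x,1/\Phi(x)\}$, so that $\Lambda_s^2=x^2qL_s(m)/n$. Lemma 2.7 gives
$$\mathcal R_\delta\ge c\min\{x^2q^2m^2/r,\ s\Lambda_s^2\}.$$
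It remains to show that the first term is at least $\rho_s$. If $q=v/x$, it equals $r\bar\lambda^2$.

Otherwise $q=1/\Phi(x)<v/x$. Then $m=\sqrt{sr}$, since a slightly larger $m$ would increase $L_s(m)$ without changing $q$. So the first term equals $sx^2q^2$. If $n>\ell$, then $q\ge1/\Phi(T)=\ell/n$, and this term is at least $s\Lambda_s^2$. If $n\le\ell$, then $x=q=1$, and it equals $s$. ∎

We now evaluate the rate. For $0<v\le1$, put $g(v)=v\log(e/v)$ if $\Phi=\Phi_{\exp}$, and $g(v)=v^{(\alpha-2)/(\alpha-1)}$ if $\Phi=\Phi_\alpha$ with $\alpha>2$. Define
$$\psi=s\,g\big(\min\{1,r/\sqrt s\}\big)\log(e+r^2/s)+s\,g\big(\sqrt{r/s}\big)\log(1/\delta).$$

**Corollary 2.9.** *Let $\Phi=\Phi_{\exp}$, or $\Phi=\Phi_\alpha$ with $\alpha>2$, and let constants depend on $\bar\lambda$ and $\alpha$. If $\psi\le cnr$, then Theorem 2.8(i) applies with $\lambda=C\sqrt{\psi/(ns)}$. For $p\ge\sqrt{sr}$,*
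$$\mathcal R_\delta\asymp\min\{r,\psi/n\}.$$
*For fixed $\delta$, this holds for every $p\ge\max\{r,\sqrt s\}$. In the sub-Gaussian case,*
$$\psi\asymp\min\{s,r\sqrt s\}\big(1+|\log(s/r^2)|\big)+\sqrt{sr}\,\log(es/r)\log(1/\delta).$$

The condition $p\ge\max\{r,\sqrt s\}$ is no restriction, since a $p\times p$ matrix has rank at most $p$ and at most $p^2$ entries.

**Proof.** We first show that $\omega(v)\le Cg(v)$ for $v\le1$. For $\Phi_\alpha$, put $\beta=(\alpha-2)/(\alpha-1)$ and use
$$\min\{vx,x^{2-\alpha}\}\le(vx)^\beta(x^{2-\alpha})^{1-\beta}=v^\beta .$$
For $\Phi_{\exp}$, put $\beta=1/2$. If $x\le2\log(e/v)$, then $vx\le2g(v)$. Otherwise $x^2/\Phi(x)\le Ce^{-x/2}\le Cv$.

In both cases $g$ is increasing, $g(v)/v$ is nonincreasing, and
$$g(v/z)\le2z^{-\beta}g(v)\qquad(z\ge1).\tag{12}$$
We claim that
$$s\,g(r/m)L_s(m)\le C\psi\qquad(r\le m\le\sqrt{sr}).\tag{13}$$
The function $m^2g(r/m)$ is nondecreasing. This handles the second term of $L_s$. By $\log(1+y)\le y$, it also handles the first term when $m\le\sqrt s$. For $m=zm_0$ with $z\ge1$, combine (12) with
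$$\log(1+m^2/s)\le\log(e+r^2/s)+2\log z .$$
This proves (13), and hence $s\Lambda_s^2\le C\psi/n$. If $\psi\le cnr$ with $c$ small, $s$ is therefore informative. In the other case the zero matrix suffices. This proves the upper bound.

For the lower bound, put $v=r/m$, $x=g(v)/v$ and $q=\min\{1,\bar\lambda\}\,v/x$. Then $q\Phi(x)\le1$. For $\Phi_\alpha$ this follows from $vx^{\alpha-1}=1$, and for $\Phi_{\exp}$ from $e-v\le(e-1)\log(e/v)$. Lemma 2.7 gives
$$\mathcal R_\delta\ge c\min\{r,\ s\,g(r/m)L_s(m)/n\}.$$
The choices $m=m_0$ and $m=\sqrt{sr}$ produce the two terms of $\psi$. For fixed $\delta$, the second term is at most a constant times the first, so $m=m_0$ suffices. ∎

**Corollary 2.10.** *(a) Let $\Phi=\Phi_{\exp}$, or $\Phi=\Phi_\alpha$ with $\alpha\ge2$, and let $n>2\ell$. Take $\lambda=K\sqrt{2\ell/n}$, with $Q$ and $\tau$ as in Theorem 2.8. With probability at least $1-\delta$,*
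$$\|\hat\Sigma-\Sigma_0\|_F^2\le32K^2\,\frac{s\log((1+r)/\delta)}n .$$
*No condition on $p$ or on the eigenvalues of $\Sigma_0$ is needed.*

*(b) If $\Phi=\Phi_\alpha$ with $1<\alpha\le2$, then $\rho_s=\min\{s(\ell/n)^{2-2/\alpha},\ s,\ r\bar\lambda^2\}$.*

**Proof.** (a) By the proof of Lemma 2.3, $\bar\lambda=\sqrt s$ is always admissible, and it gives $v_*\ge1$. Since $\Phi(x)\ge x^2/2$ for $x\ge1$, we have $\omega\le2$ and $\Lambda_s^2\le2\ell/n<1$. Apply Theorem 2.8(i).

(b) If $n\le\ell$, both sides equal $\min\{s,r\bar\lambda^2\}$. If $n>\ell$, then $\omega\le T^{2-\alpha}$, so $\Lambda_s\le h=(\ell/n)^{1-1/\alpha}$. With (3), this gives $\min\{\Lambda_s,v_*\}=\min\{h,v_*\}$. ∎

**Remark 2.11.** Part (a) removes both the hypothesis $\log p\asymp\log r$ and the eigenvalue bound from [1, Corollary 2.7]. Part (b) and Theorem 2.8(ii) show that this rate is optimal under four moments. Corollary 2.9 shows that it is not optimal under the sub-Gaussian assumption of [1]. Gaussian laws are not least favourable when $s\gg r^2$, because for them $\mathbb E\|\Sigma_n-\Sigma_0\|_F^2\le2r^2\bar\lambda^2/(n-1)$.

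With more than four moments, the rank may be replaced by an effective rank. The result then covers positive definite matrices as well.

**Theorem 2.12.** *In the setting of Corollary 2.9, replace the condition $\operatorname{rank}\Sigma_0\le r$ by $\operatorname{tr}\Sigma_0\le\bar\lambda r$. If $\psi\le cnr$, $Q=\tilde\Sigma_n$, $\tau=0$ and $\lambda=C\sqrt{\psi/(ns)}$, then*
$$\mathbb P\big(\|\hat\Sigma-\Sigma_0\|_F^2>16C^2\psi/n\big)\le\delta/(1+r).$$
*Hence the minimax rate is the same on this larger class.*

**Proof.** The bounds $\|\Sigma_0\|_F^2\le r\bar\lambda^2$ and $\sigma_{kk}\le\bar\lambda r/\max\{k,r\}$ remain valid. Steps 1–3 of Lemma 2.6 use the rank in only one other place, namely to obtain (10) for $k>\sqrt{sr}$.

Take $\Lambda^2=C_1\psi/(ns)\ge\Lambda_s^2$, and write $k=z\sqrt{sr}$ with $z>1$. By (12), and by (13) at $m=\sqrt{sr}$,
$$\omega_k\le Cz^{-\beta}g(\sqrt{r/s})\le z^{-\beta}n\Lambda^2/\ell$$
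when $C_1$ is large. The exponent in (9) is then at least $(u\ell/6)\log(1+z^\beta)$. On the other hand,
$$a_k\le\ell+2\log z\le C\ell\log(1+z^\beta).$$
So (10) holds with a larger $C_0$. Markov's inequality and Lemma 2.4 with $\tau=0$ finish the proof of the probability bound. If $\psi>cnr$, the zero matrix suffices. The lower bound is inherited from the smaller class. ∎

## 3 Selection of the Tuning Parameter

The penalty in [1] depends on $r$ and on the constants in the assumptions, but not on $s$. We now show that the same information suffices for the minimax rate, using Lepski's method [20]. Write $\Lambda_k$ and $\rho_k$ for the quantities in (2) with $k$ in place of $s$. The clipping level $T$ does not depend on $k$.

**Table 1. The selection procedure.**

1. Let $\mathcal K=\{r,2r,\dots,2^Jr\}$, where $J\ge0$ is minimal with $2^Jr\ge p^2$. Take $Q$ as in Theorem 2.8.
2. For each informative $k\in\mathcal K$, let $\hat\Sigma_k$ solve (1) with $\lambda=K\Lambda_k$ and any $\tau\in[0,\lambda\sqrt{k/r}]$. For the other $k$, put $\hat\Sigma_k=0$.
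3. Let $\hat k$ be the least $k\in\mathcal K$ such that $\|\hat\Sigma_k-\hat\Sigma_{k'}\|_F\le8K\sqrt{\rho_{k'}}$ for all $k'\ge k$ in $\mathcal K$.
4. Return $\hat\Sigma_{\hat k}$.

Each of the $O(\log p)$ programs can be solved by the alternating direction method of [1].

**Lemma 3.1.** *For $k\ge r$, $\Lambda_k$ is nonincreasing and $k\Lambda_k^2$ is nondecreasing in $k$. Hence $\rho_k\le\rho_{k'}\le(k'/k)\rho_k$ for $k\le k'$.*

**Theorem 3.2.** *Under Assumptions 2.1 and 2.2 with any $s\in[r,p^2]$, with probability at least $1-\delta$,*
$$\|\hat\Sigma_{\hat k}-\Sigma_0\|_F^2\le288K^2\rho_s .$$

Both proofs are in the Appendix.

## 4 Worked Examples

We evaluate the bounds on block and banded matrices, the two types simulated in [1]. Throughout, $\delta$ is fixed and $\Phi=\Phi_{\exp}$.

### 4.1 Example I: Block Structure

Let $X=\eta\,(Z\otimes\mathbf 1_r)$, where $Z$ consists of $r$ independent signs and $\eta$ is an independent Bernoulli variable with mean $1/r$. Then $\Sigma_0$ has $r$ rank-one blocks, with $p=r^2$, $s=r^3$ and $\bar\lambda=1$.

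The sample covariance has risk at least
$$(\mathbb E\|X\|^4-\|\Sigma_0\|_F^2)/n=(r^3-r)/n .$$
The bound of [1] is of order $r^3\log r/n$. Corollary 2.9 gives $r^{5/2}\log r/n$ for model (1) with $Q=\Sigma_n$, once $n\ge Cr^{3/2}\log r$. This range includes sample sizes $n\ll p$.

### 4.2 Example II: Banded Structure

Let $p=b^2$, let $\sigma_{ij}=b^{-1}(1-|i-j|/b)_+$, and let $X$ have any law with this covariance that satisfies Assumption 2.2. The matrix has full rank. Its row sums are at most $1$ and its trace is $b$, so Theorem 2.12 applies with $\bar\lambda=1$, $r=b$ and $s=2b^3$.

For $n\ge Cp^{3/4}\log p$, the squared error is $O(p^{5/4}\log p/n)$. The usual bound $s\log p/n$ is of order $p^{3/2}\log p/n$.

## 5 Conclusion

We have determined the minimax Frobenius error for sparse and low-rank covariance matrices under coordinatewise tail conditions, up to constants, and shown that model (1) attains it. Under the assumptions of [1], the dimension disappears from the rate, and for $s\ge r^2$ the factor $s$ is replaced by $r\sqrt s$ up to a logarithm. The gain comes from the decay of the ordered variances, and it is already available with $\tau=0$.

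We have not optimized the constants or studied the rank and support of $\hat\Sigma$. The lower bound for general $\Phi$ and $\delta$ requires $p\ge\sqrt{sr}$, and our tuning uses $r$, $\bar\lambda$ and $\Phi$.

## Appendix

**Proof of Lemma 2.7.** Put $b=\lfloor m/r\rfloor\ge m/(2r)$, so that $rb^2\le s$. We use vectors
$$X=\sqrt x\,\eta\,(Z\otimes\mathbf 1_b),$$
padded with zeros. Here $\eta$ is Bernoulli with mean $q'\le q$, and $Z$ is an independent symmetric sign vector of length at most $r$, with covariance $\Gamma$.

Such an $X$ is centered and satisfies Assumption 2.2. Its covariance is $xq'\,\Gamma\otimes\mathbf 1_b\mathbf 1_b^\top$. Since $xqb\le\bar\lambda$, Assumption 2.1 holds provided that
$$\Gamma\text{ has at most }s/b^2\text{ nonzero entries},\qquad q'\lambda_{\max}(\Gamma)\le q.\tag{14}$$
For the testing inequalities used below, see [21, Chapter 2].

*Two hypotheses.* Let $Z$ consist of $r$ independent signs. Compare $q'=q/2$ with $q'=(1+\epsilon)q/2$, where
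$$\epsilon^2=\min\Big\{1,\frac{\log(1/(4\delta))}{nq}\Big\}.$$
Both laws satisfy (14). Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence shows that it is at most $nq\epsilon^2\le\log(1/(4\delta))$ for the whole sample. By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}\ge2\delta$.

The squared distance between the two covariances is $(xq\epsilon/2)^2rb^2$. Since $\log(1/(4\delta))\ge\frac13\log(1/\delta)$,
$$\mathcal R_\delta\ge c\min\Big\{\frac{x^2q^2m^2}r,\ \frac{x^2q}n\,\frac{m^2}r\log\frac1\delta\Big\}.\tag{15}$$
If $r<120$, then $s\log(1+m^2/s)\le120\,m^2/r$, and (15) proves the lemma. Assume from now on that $r\ge120$.

*A packing.* Put
$$y=\frac{r^2b^2}s\le r,\qquad y'=\max\{y,120\},\qquad d=\Big\lfloor\frac r{y'}\Big\rfloor,\qquad w=\Big\lfloor\frac r{4d}\Big\rfloor,\qquad a=dw .$$
Then $d\ge\max\{1,r/(2y')\}$, $w\ge\max\{30,y'/8\}$ and $r/8\le a\le r/4$. Since $y\ge m^2/(4s)$,
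$$b^2ad\log w\ge c\,b^2r^2\frac{\log y'}{y'}\ge c's\log(1+y)\ge\frac{c'}4\,s\log\Big(1+\frac{m^2}s\Big).\tag{16}$$

Consider the $a\times a$ matrices that are $d\times d$ arrays of $w\times w$ permutation matrices. Each has $ad$ ones. The number of ones that a uniformly random array shares with a fixed array is a sum of $d^2$ independent copies of $F$, the number of fixed points of a random permutation.

Since $\mathbb E\binom Fj\le1/j!$, we have $\mathbb Ez^F\le e^{z-1}$ for $z\ge1$. Taking $z=w/2$, the probability of sharing at least $ad/2$ ones is at most
$$(2e/w)^{ad/2}\le w^{-ad/4}.$$
A maximal family $\mathcal F$ in which any two members share fewer than $ad/2$ ones therefore satisfies
$$\log|\mathcal F|\ge\tfrac14ad\log w\ge25 .$$

Each member of $\mathcal F$ defines a $d$-regular bipartite graph on $2a$ vertices. Marcus, Spielman and Srivastava [22, Theorem 5.3] proved that the edges of a $d$-regular graph, $d\ge2$, can be signed so that all eigenvalues of the signed adjacency matrix are at most $2\sqrt{d-1}$. For a bipartite graph the spectrum is symmetric, and the case $d=1$ is trivial. We thus obtain signed adjacency matrices $M$, one for each member of $\mathcal F$, with
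$$\|M\|_{\rm op}\le2\sqrt d,\qquad\|M\|_F^2=2ad,\qquad\|M-M'\|_F^2\ge2ad\quad(M\ne M').$$

*Many hypotheses.* Now take $q'=q/2$ and
$$\epsilon^2=\frac1{16}\min\Big\{\frac1d,\frac{\log w}{nq}\Big\}.$$
Let $Z=\operatorname{sign}(G)$ with $G\sim N(0,I_{2a}+\epsilon M)$. Then $\Gamma=I+\gamma M$, where $\gamma=\frac2\pi\arcsin\epsilon\in[2\epsilon/\pi,\epsilon]$. This matrix has $2a+2ad\le rd\le s/b^2$ nonzero entries, and $\lambda_{\max}(\Gamma)\le3/2$. So (14) holds.

The eigenvalues $\mu_i$ of $\epsilon M$ lie in $[-\frac12,\frac12]$, where $\mu-\log(1+\mu)\le\mu^2$. By data processing, the divergence of the sample from the law with $M=0$ is at most
$$\frac{nq}2\cdot\frac12\sum_i\{\mu_i-\log(1+\mu_i)\}\le\frac{nq\epsilon^2ad}2\le\frac18\log|\mathcal F| .$$
By Fano's inequality, every test errs under some $M$ with probability at least $1-\frac18-\frac{\log2}{25}>\frac12$.

Distinct covariances in the family have squared distance at least $2ad\,(xq\gamma b/2)^2$. Using $a\ge r/8$ and (16), we obtain
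$$\mathcal R_\delta\ge c\min\Big\{\frac{x^2q^2m^2}r,\ \frac{x^2q}n\,s\log\Big(1+\frac{m^2}s\Big)\Big\}.$$
Averaging this bound with (15) proves the lemma. ∎

**Proof of Lemma 3.1.** For fixed $m$, $kL_k(m)$ is nondecreasing in $k$, and the range of $m$ in (2) grows with $k$. So $k\Lambda_k^2$ is nondecreasing.

Now let $k\le k'$ and $r\le m\le\sqrt{k'r}$. Put $m'=\max\{r,m\sqrt{k/k'}\}$, which lies in $[r,\sqrt{kr}]$. Then $m'\le m$ and $L_{k'}(m)\le L_k(m')$. Since $\omega$ is nondecreasing, $\Lambda_{k'}\le\Lambda_k$. ∎

**Proof of Theorem 3.2.** Let $W=Q-\Sigma_0$. Assumption 2.1 also holds with any $k\ge s$ in place of $s$. By (11), for each informative $k\ge s$, the event
$$E_k=\{\|W\|_{(k)}\le K\sqrt k\,\Lambda_k\}$$
fails with probability at most $\delta/(1+r)$.

At most $\lceil\log_2r\rceil\le r$ grid points lie in $[s,sr)$. For $k\ge sr$ we have $\|W\|_{(k)}=\|W\|_F$. So, by Lemma 3.1, the event for the first informative grid point $k\ge sr$ implies all later ones. Hence all the events $E_k$ with informative $k\in\mathcal K$, $k\ge s$, hold together with probability at least $1-\delta$.

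On their intersection, Lemmas 2.3 and 2.4 give
$$\|\hat\Sigma_k-\Sigma_0\|_F\le4K\sqrt{\rho_k}\qquad\text{for all }k\in\mathcal K\text{ with }k\ge s .$$
Let $k^*\le2s$ be the first such grid point. Since $\rho_k$ is nondecreasing, $k^*$ passes the test in Step 3 of Table 1, so $\hat k\le k^*$. Therefore
$$\|\hat\Sigma_{\hat k}-\Sigma_0\|_F\le8K\sqrt{\rho_{k^*}}+4K\sqrt{\rho_{k^*}}\le12K\sqrt{2\rho_s}.\qquad∎$$
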